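\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ob}{\overline{b}}

\title{Learning Reserve Prices in First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a nearly optimal anonymous reserve for {\sf First-Price Auction} can be learned from $\mathsf{poly}(\eps^{-1})$ value samples, regardless of the number of bidders. The bidders have independent, non-identical values and play an exact Bayes--Nash equilibrium without overbidding. For arbitrary distributions on $[0,1]$, $\tO(\eps^{-11})$ samples give additive error $\eps$. For unbounded regular distributions, $\tO(\eps^{-31})$ samples give a $(1-\eps)$-approximation. We do not claim that these exponents are tight.

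By contrast, estimating the equilibrium revenue of a {\em given} reserve to within $\eps$ takes $2^{\Omega(1/\eps)}$ samples, already for two bidders with values in $[0,1]$.

Jin, Lu and Xiao obtained population-free bounds for {\sf Second-Price Auction} from an explicit revenue formula and revenue monotonicity. Neither tool is available here. We replace them by a stability theorem for asymmetric first-price equilibria whose constants do not depend on the number of bidders.
\end{abstract}

\section{Introduction}

How much data does a seller need to set up a good auction? For Myerson's optimal auction \cite{M81}, the answer grows nearly linearly with the number $n$ of bidders \cite{CR14,GHZ19}. Jin, Lu and Xiao \cite{JLX23} showed that simplicity removes this dependence: the best anonymous reserve in {\sf Second-Price Auction} can be learned from $\mathsf{poly}(\eps^{-1})$ samples, even when all bidders have different distributions.

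Two of their motivating markets, AdX and AdSense, have since adopted {\sf First-Price Auction}. A seller who makes such a change holds samples of values, collected under the truthful format, and must choose a reserve for a format in which bidders shade their bids. The seller still selects one number. But every bidder's response to that number depends on the distributions of all the others.

With i.i.d.\ bidders, revenue equivalence reduces the problem to the second-price case. With asymmetric bidders, the equilibrium solves a boundary value problem in $n$ coupled differential equations and has no closed form in general \cite{L99}. To our knowledge, no sample complexity bound for the optimal reserve was known for general asymmetric distributions, even for two bidders.

We prove polynomial bounds that do not depend on $n$ (Theorem~\ref{thm:upper} and Table~\ref{tbl}). In the bounded settings, the distributions may have atoms, gaps and different supports. The guarantee compares the worst equilibrium under the learned reserve with the best equilibrium under any reserve.

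\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
& {\sf Second-Price} \cite{JLX23} & {\sf First-Price} (Theorem~\ref{thm:upper})\\
\hline\hline
$[0,1]$, additive & $\wt\Theta(\eps^{-2})$ & $\tO(\eps^{-11})$\\ \hline
$[1,H]$, multiplicative & $\wt\Theta(H\eps^{-2})$ & $\tO(H^{11}\eps^{-11})$\\ \hline
regular, multiplicative & $\wt\Theta(\eps^{-3})$ & $\tO(\eps^{-31})$\\ \hline
\end{tabular}
\caption{Samples for learning an anonymous reserve with independent bidders. The regular upper bound covers continuous MHR distributions. The lower bounds in the middle column use one bidder \cite{HMR18}, so they apply to both formats.}
\label{tbl}
\end{table}

The algorithm takes quantiles of the highest value as candidate reserves, omitting the extreme ones. It scores each candidate by an equilibrium of the empirical market. The difficulty is that this market need not resemble the true one. When $n$ is much larger than the sample size, most potential winners never show a high value in the data, while the few who do look much stronger than they are.

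\vspace{.1in}\noindent
{\bf Optimization versus Evaluation.}
One would normally prove such a result by estimating the revenue of every reserve. Here that is impossible with polynomially many samples. We exhibit two instances, each with two bidders and values in $[0,1]$, whose total variation distance is $2^{-\Omega(1/\eps)}$ and whose equilibrium revenues at reserve zero differ by more than $2\eps$ (Theorem~\ref{thm:lower}). Thus finding a good reserve is exponentially easier than evaluating a prescribed one. The explanation is that such sensitivity requires a reserve that almost never binds, and the seller can raise such a reserve at little cost.

\subsection{Comparison with Previous Approaches}

The analysis in \cite{JLX23} follows the ``shrink-then-optimize'' framework of \cite{GHZ19}, which needs revenue to increase with the value distributions. First-price revenue at a fixed reserve lacks this property. Take reserve zero. Let bidder~1 have value $1$, and let bidder~2 have value $0$ or $a\in(\frac12,1]$ with equal probability. The equilibrium bid CDFs on $[0,\frac12]$ are $\frac{a-1/2}{a-b}$ and $\frac1{2(1-b)}$, so raising $a$ lowers the revenue.

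Fu and Lin \cite{FL20} show that $\tO(n\eps^{-2})$ samples suffice to estimate interim utilities under all monotone strategies, and hence to learn an approximate equilibrium. The factor $n$ is necessary for their estimation task. Moreover, a small gain from deviating does not by itself determine the revenue at an exact equilibrium.

We apply concentration only to strategy profiles fixed before the sample is drawn, namely equilibria of the true market. This costs nothing in $n$. We then compare a true equilibrium with an empirical one through the potential
\[
\textstyle Q(b)=\frac12\big[(\sum_i z_i(b))^2-\sum_i z_i(b)^2\big],
\]
where $z_i$ is the log-ratio of bidder $i$'s two bid CDFs. Up to sampling error, $Q$ is an integral of nonnegative terms that measure disagreement between the equilibria. The boundary condition at the reserve makes $Q$ small where it matters. The main step shows that a substantial disagreement between the winning bids cannot be hidden by spreading it over many bidders.

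\subsection{Other Related Work}

Existence and uniqueness of asymmetric first-price equilibria are studied in \cite{L96,L99,MR00,L06}. The closest predecessor of our stability theorem is Lebrun's qualitative continuity theorem \cite{L02}, for a fixed set of bidders. Monotone bid-to-value maps for general distributions appear in Jin and Lu \cite{JL23}, and Wang, Shen and Zuo \cite{WSZ20} describe and compute equilibria for discrete values. Lemma~\ref{lem:structure} is a version of this known structure; we prove it to cover reserves and unbounded values. Subtracting two equilibrium equations and integrating against the difference of the solutions is a standard monotonicity technique, used for example in mean field games \cite{LL07}.

Hartline and Taggart \cite{HT19} obtain polynomial sample complexity by designing new non-truthful mechanisms, whereas we keep the standard format. Feng et al.\ \cite{FLSY21} tune first-price reserves by gradient methods from observed bidder responses. Recovering value distributions from first-price bids is treated in \cite{GPV00,CDIZ22}.

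\vspace{.1in}\noindent
{\bf Organization.}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:alg} gives the algorithm and reduces its analysis to revenue smoothness, which Section~\ref{sec:smooth} proves. Section~\ref{sec:lower} gives the lower bound for evaluation, and Section~\ref{sec:conclusion} lists open questions.

\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{Probability}

An {\em instance} $F=(F_1,\dots,F_n)$ consists of the distributions of independent values $v_1,\dots,v_n\ge0$. CDFs are right-continuous, $F_i(t-)$ is the left limit, and $F_i(\infty-)=F_i(\infty)=1$. The highest value has CDF $G=\prod_iF_i$. We say that $F$ {\em has tail $A$} if
\[
t\,(1-G(t-))\le A\qquad\text{for all }t\ge0.
\]

A distribution is {\em regular} if its revenue is a concave function of the selling probability. We use only the following standard consequence \cite{AHN19}, which is called quasi-regularity in \cite{FJ24}:
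\begin{equation}\label{eq:regular}
t\mapsto t\,\big(1/F_i(t-)-1\big)\quad\text{is non-increasing where }F_i(t-)>0.
\end{equation}
In particular, a regular instance has tail $A$ for some finite $A$.

\subsection{First-Price Auction with Anonymous Reserve}

The seller announces a reserve $r\ge0$. A bidder with $v_i<r$ abstains, which we record as the bid $b_i=-1$. A bidder with $v_i\ge r$ submits a possibly random bid $b_i\in[r,v_i]$. A highest participating bidder wins and pays her bid. The bidders know $F$, and the pairs $(v_i,b_i)$ are independent.

Let $B_i$ be the CDF of $b_i$, and define
\[
W=\prod_iB_i,\qquad H_i=\prod_{j\ne i}B_j,\qquad U_i(v)=\sup_{b\ge r}\,(v-b)_+H_i(b).
\]
A profile $\sigma$ is an {\em equilibrium} if the following hold.
\begin{description}
\item[(E1)] Almost surely, a participating bidder has $(v_i-b_i)H_i(b_i)=U_i(v_i)$.
\item[(E2)] For each $b\ge r$ with $W(b)>0$, at most one bidder has $\Pr[b_i=b<v_i]>0$.
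\end{description}
Every Bayes--Nash equilibrium, under any tie-breaking rule, has both properties. Indeed, a bidder can approach utility $U_i(v)$ by bidding slightly above a nearly maximizing $b$, and no bid gives more. Hence (E1) holds, and a bidder with $b_i<v_i$ almost surely wins her ties, which gives (E2). Conversely, (E1) and (E2) describe a Bayes--Nash equilibrium when ties go to the highest value, as in \cite{MR00}.

\begin{fact}\label{fact:exist}
Every instance has an equilibrium under every reserve.
\end{fact}

This type of result is classical \cite{SZ90,L96,MR00}; see Appendix~\ref{app:exist}. For $s\ge r$, let $P_s(\sigma)=\int_s^\infty(1-W(b))\dd b$. The expected revenue is
\[
\Rev(\sigma)=r\,(1-G(r-))+P_r(\sigma).
\]
Let $\OPT(F)$ be its supremum over all reserves and all equilibria. Since nobody overbids, $B_i\ge F_i$ on $[r,\infty)$. If $W(r)>0$, then (E2) also gives
\begin{equation}\label{eq:boundary}
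B_j(r)=F_j(r)\quad\text{for all bidders $j$ but at most one.}
\end{equation}

Put $b_0=\inf\{b\ge r:W(b)>0\}$ and $\ob=\inf\{b\ge r:W(b)=1\}\le\infty$. Where $W>0$, write
\[
y_i=\ln B_i,\qquad Y=\ln W=\textstyle\sum_iy_i,\qquad h_i=\ln H_i=Y-y_i.
\]
A bid $b>b_0$ is {\em smooth} if $b\neq\ob$ and every $y_i$ is differentiable at $b$. At smooth bids, set
\[
\lambda=Y',\qquad g_i=h_i',\qquad \psi(b)=b+1/\lambda(b),\qquad \varphi_i(b)=b+1/g_i(b).
\]
Here $\varphi_i(b)$ is the value for which $b$ is a best response of bidder $i$. The function $\psi$ plays the same role for an outsider who faces all $n$ bidders. Appendix~\ref{app:structure} proves the next lemma.

\begin{lemma}[Structure]\label{lem:structure}
Every equilibrium has the following properties.
\begin{enumerate}
\item On $(b_0,\infty)$, each $y_i$ is locally Lipschitz and $1/W$ is convex.
\item On the smooth bids, $\psi$ and $\varphi_i$ are non-decreasing, and $b<\psi(b)\le\varphi_i(b)$. They are infinite above $\ob$. Below $\ob$ they are finite, and at most $1$ if all values lie in $[0,1]$.
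\item Almost surely, for all smooth $b$: if $b_i>b$ then $v_i\ge\varphi_i(b)$, and if $b_i<b$ then $v_i\le\varphi_i(b)$. Consequently,
\begin{equation}\label{eq:graph}
F_i(\varphi_i(b)-)\le B_i(b)\le F_i(\varphi_i(b)).
\end{equation}
\end{enumerate}
\end{lemma}

If $s\ge r$ and $W(s)>0$, then Part~1, monotonicity and right-continuity make each $y_i$ absolutely continuous on $[s,\infty)$. If moreover $F$ has tail $1$, then \eqref{eq:graph} gives $W(b)\ge G(\psi(b)-)\ge1-1/\psi(b)$. Therefore
\begin{equation}\label{eq:light}
1-W\le\lambda\ \text{ at smooth bids},\qquad P_s(\sigma)\le-\ln W(s).
\end{equation}
Taking $s=\max\{r,2\}$ shows that $\OPT(F)$ is finite in this case.

\section{Empirical Algorithm}
\label{sec:alg}

A sample is a value vector drawn from $F$. Given $\eps,\delta\in(0,1)$, let $\eta=1/\lceil20/\eps\rceil$. The batch size $m$ is specified in \eqref{eq:param} below.

\begin{center}
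\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 1: Empirical Algorithm}
\begin{enumerate}
\item Draw $\lceil\eta^{-4}\ln(4/\delta)\rceil$ samples. Let $\wh G$ be the empirical CDF of their highest entries. The {\em candidates} are $\min\{t:\wh G(t)\ge u\}$ for $u=2\eta,\ 2\eta+\eta^2,\ \dots,\ 1-2\eta$.
\item Draw $R=\lceil4\ln(4/(\eta^2\delta))\rceil$ fresh batches of $m$ samples. For each batch, let $\wh F$ be the product of its $n$ empirical marginals. For each candidate $s$, take any equilibrium $\wh\sigma$ of $\wh F$ under reserve $s$, and record
\[
\score(s)=s\,(1-\wh G(s-))+P_s(\wh\sigma).
\]
\item Return a candidate whose median score is largest.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
Consider any number of bidders with independent values. With probability at least $1-\delta$, every equilibrium $\sigma$ of $F$ under the reserve returned by Algorithm~1 satisfies:
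\begin{enumerate}
\item $\Rev(\sigma)\ge\OPT(F)-\eps$ if all values lie in $[0,1]$, using $O(\eps^{-11}\ln^{12}\frac2\eps\cdot\ln\frac2{\eps\delta})$ samples;
\item $\Rev(\sigma)\ge(1-\eps)\OPT(F)$ if all values lie in $[1,H]$, using the parameters and sample bound of Part~1 with $\eps/H$ in place of $\eps$;
\item $\Rev(\sigma)\ge(1-\eps)\OPT(F)$ if all $F_i$ are regular, using $O(\eps^{-31}\ln^{12}\frac2\eps\cdot\ln\frac2{\eps\delta})$ samples.
\end{enumerate}
\end{theorem}

\noindent
{\bf Analysis via Comparable Equilibria.}
The following definition records what a small sample tells us about a true and an empirical equilibrium. A tilde marks quantities that belong to $\wt\sigma$.

\begin{definition}\label{def:comp}
Let $\gamma\ge0$ and $L\ge1$. Let $\sigma,\wt\sigma$ be equilibria of two $n$-bidder instances, under reserves at most $s$. The ordered pair $(\sigma,\wt\sigma)$ is {\em $(\gamma,L)$-comparable at $s$} if:
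\begin{description}
\item[(C1)] $W(s)\ge e^{-L}$ and $\wt W(s)\ge e^{-L}$.
\item[(C2)] There are measurable functions $x_i,\wt x_i$ on $[s,\infty)$ such that $|x_i-y_i|$, $|\wt x_i-\wt y_i|$, $|\sum_i(x_i-y_i)|$ and $|\sum_i(\wt x_i-\wt y_i)|$ are all at most $\gamma$. Further, for all $i$ and all $b,b'>s$ outside a fixed null set of bids,
\[
\varphi_i(b)<\wt\varphi_i(b')\Rightarrow x_i(b)\le\wt x_i(b'),\qquad
\varphi_i(b)>\wt\varphi_i(b')\Rightarrow x_i(b)\ge\wt x_i(b').
\]
\item[(C3)] Some bidder $i$ has $h_i(s)\ge\wt h_i(s)-2\gamma$.
\end{description}
\end{definition}

Condition (C2) bounds each error and the signed sum of the errors. It does not bound the sum of their absolute values, which need not be small when $n\gg m$.

\begin{lemma}[Sampling]\label{lem:sample}
Let $0<\gamma\le1$, $L=1+\ln(1/\eta)$ and $m\ge400/(\eta\gamma^2)$. Fix $s$ with $G(s)\ge\eta$, and an equilibrium $\sigma$ of $F$ under a reserve $r\le s$. With probability at least $0.96$ over a batch, every equilibrium $\wh\sigma$ of $\wh F$ under reserve $s$ has the following property. The pair $(\sigma,\wh\sigma)$ is $(\gamma,L)$-comparable at $s$, and if $r=s$ then so is $(\wh\sigma,\sigma)$.
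\end{lemma}

\begin{proof}
For the analysis only, attach to each sampled value a bid drawn according to $\sigma$. Let $E_i$ be the empirical CDF of bidder $i$'s attached bids, and put $X_i(b)=E_i(b)/B_i(b)-1$ for $b\ge s$. Conditional on being at most $b'$, a bid is at most $b<b'$ with probability $B_i(b)/B_i(b')$. So the $X_i$ are independent mean-zero martingales as $b$ decreases. Hence $(\sum_iX_i)^2+\sum_iX_i^2$ is a submartingale, and its expectation at $s$ is
\[
\frac2m\sum_i\Big(\frac1{B_i(s)}-1\Big)\le\frac2m\Big(\frac1{W(s)}-1\Big)\le\frac2{m\eta}.
\]
By Doob's maximal inequality, it stays below $\gamma^2/4$ on $[s,\infty)$ with probability at least $0.98$. Since $|\ln(1+X)-X|\le X^2$ for $|X|\le\frac12$, the functions $x_i=\ln E_i$ then satisfy the error bounds in (C2).

The same calculation for values shows that, with probability at least $0.98$, the numbers $\ln\wh F_i(s)-\ln F_i(s)$ and their sum all have absolute value at most $\gamma$. Assume both events. Then $\prod_i\wh F_i(s)\ge\eta/e$, which gives (C1).

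Part~3 of Lemma~\ref{lem:structure} applies to every sampled pair. Thus
\[
\wh F_i(\varphi_i(b)-)\le E_i(b)\le\wh F_i(\varphi_i(b))
\]
at all but finitely many smooth bids. The equilibrium $\wh\sigma$ satisfies \eqref{eq:graph} with the same CDFs $\wh F_i$. Using its own log-CDFs as the other family of functions therefore gives (C2), in either order.

Finally, let $i$ be the possible exception in \eqref{eq:boundary} for $\wh\sigma$. In that equilibrium, $\ln H_i(s)$ equals
\[
\sum_{j\ne i}\ln\wh F_j(s)\le\sum_{j\ne i}\ln F_j(s)+2\gamma\le h_i(s)+2\gamma.
\]
This is (C3). When $r=s$, the same argument applies with the roles exchanged.
\end{proof}

\begin{lemma}[Empirical Tail]\label{lem:tail}
If $F$ has tail $1$, then $\wh F$ has tail $400$ with probability at least $0.96$.
\end{lemma}

\begin{proof}
Let $N(t)$ count the entries of the batch that are at least $t$. Then $1-\prod_i\wh F_i(t-)\le N(t)/m$. For $t\ge2$, the mean and variance of $N(t)$ are at most $-m\ln G(t-)\le2m/t$. By Chebyshev's inequality,
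\[
\Pr[N(t)>200m/t]\le 2t/(198^2m).
\]
Summed over the powers of two in $[2,200m]$, these bounds are less than $0.03$. At the next power of two, $\Pr[N(t)\ge1]\le0.01$. Outside these events, $tN(t)/m\le400$ for every $t\ge2$. The range $t<2$ is immediate.
\end{proof}

The next lemma is proved in Section~\ref{sec:smooth}.

\begin{lemma}[Revenue Smoothness]\label{lem:smooth}
Let $(\sigma,\wt\sigma)$ be $(\gamma,L)$-comparable at $s$.
\begin{enumerate}
\item If the instance of $\sigma$ has values in $[0,1]$, then $P_s(\sigma)\le P_s(\wt\sigma)+90L^{6/5}\gamma^{1/5}$.
\item If the instance of $\sigma$ has tail $A>0$, then for every $M\ge4A$,
\[
P_s(\sigma)\le P_s(\wt\sigma)+90ML^{6/5}\gamma^{1/5}+\frac{4A}M\Big(s+A\big(L+1+\ln\tfrac MA\big)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part~2 follows from Part~1 by rescaling, since reserve $1$ earns at least $1$. In Part~3, we may assume that the values are not all zero, and scale them so that $\sup_tt(1-G(t-))=1$. Then $\OPT(F)\ge1$ by Fact~\ref{fact:exist}. So in Parts~1 and~3 the instance has tail $1$, and additive error $\eps$ suffices.

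Let $M=1$ in Part~1, and $M=C\eta^{-2}$ in Part~3, for a large absolute constant $C$. Set
\begin{equation}\label{eq:param}
L=1+\ln(1/\eta),\qquad\gamma=\Big(\frac{\eta}{90M}\Big)^5L^{-6},\qquad m=\Big\lceil\frac{400}{\eta\gamma^2}\Big\rceil.
\end{equation}
This gives the stated sample bounds. For $A=400$ and $s\le1/\eta$, the total error in the relevant part of Lemma~\ref{lem:smooth} is at most $2\eta$.

\vspace{.05in}\noindent{\bf The candidates.}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} states that $N$ samples give $\Pr[\sup|\wh G-G|>t]\le2e^{-2Nt^2}$. So $\sup|\wh G-G|\le\eta^2$ with probability at least $1-\delta/2$. Fix such an outcome of Step~1. The candidate $s$ of level $u$ satisfies
\[
G(s)\ge u-\eta^2\ge\eta,\qquad G(s-)\le u+\eta^2\le1-\eta.
\]
Hence $s\le1/\eta$, and the first term of $\score(s)$ is within $\eta$ of $s(1-G(s-))$.

\vspace{.05in}\noindent{\bf No candidate is overrated.}
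For each candidate $s$, fix an equilibrium $\sigma_s$ of $F$ under reserve $s$ whose revenue is within $\eta$ of the infimum over such equilibria. Apply Lemmas~\ref{lem:sample}--\ref{lem:smooth} to $(\wh\sigma,\sigma_s)$. With probability at least $0.9$ over a batch,
\begin{equation}\label{eq:over}
\score(s)\le\Rev(\sigma_s)+3\eta.
\end{equation}

\noindent{\bf Some candidate scores well.}
Fix an equilibrium $\sigma^*$ of $F$, under a reserve $r$, with $\Rev(\sigma^*)\ge\OPT(F)-\eta$. We find a candidate $s$ such that, with probability at least $0.9$ over a batch,
\begin{equation}\label{eq:under}
\score(s)\ge\Rev(\sigma^*)-8\eta.
\end{equation}

Suppose first that some candidate is at least $r$, and let $s$ be the first one. If its level is $2\eta$, then $G(s-)\le3\eta$ and $s\le1/(1-3\eta)$. Otherwise $G(s-)-G(r-)\le3\eta^2$. In both cases, sales with highest value in $[r,s)$ contribute at most $s(G(s-)-G(r-))\le4\eta$ to the revenue. Therefore
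\[
\Rev(\sigma^*)\le4\eta+s(1-G(s-))+P_s(\sigma^*).
\]
Lemmas~\ref{lem:sample} and~\ref{lem:smooth}, applied to $(\sigma^*,\wh\sigma)$, now give \eqref{eq:under}.

Suppose instead that $r$ exceeds the last candidate $s$, which has $G(s)\ge1-3\eta$. In Part~1 this gives $\Rev(\sigma^*)\le3\eta$, and \eqref{eq:under} is immediate. In Part~3, as in the truncation argument of \cite{JLX23}, property \eqref{eq:regular} gives
\[
s\Big(\frac1{G(s)}-1\Big)\ge\sum_is\Big(\frac1{F_i(s)}-1\Big)\ge\sum_ir\Big(\frac1{F_i(r-)}-1\Big)\ge r(1-G(r-)).
\]
Thus $r(1-G(r-))\le s(1-G(s-))+3\eta$. Also $P_r(\sigma^*)\le-\ln(1-3\eta)\le4\eta$ by \eqref{eq:light}. Again \eqref{eq:under} follows.

\vspace{.05in}\noindent{\bf The medians.}
By Hoeffding's inequality, each of the at most $2\eta^{-2}$ bounds \eqref{eq:over} and \eqref{eq:under} fails for the median score with probability at most $e^{-0.32R}\le\eta^2\delta/4$. If none fails, every equilibrium under the returned reserve earns at least $\OPT(F)-13\eta\ge\OPT(F)-\eps$.
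\end{proof}

\section{Revenue Smoothness}
\label{sec:smooth}

Both parts of Lemma~\ref{lem:smooth} follow from one stability theorem.

\begin{theorem}\label{thm:stable}
Let $(\sigma,\wt\sigma)$ be $(\gamma,L)$-comparable at $s$. Let $c\ge s$ and $M>0$ be such that $\varphi_i(b)\le M$ for all $i$ and all smooth $b\in(s,c)$. Then
\[
\int_s^c\big(\wt W(b)-W(b)\big)\dd b\le90ML^{6/5}\gamma^{1/5}+c\,(1-W(c)).
\]
\end{theorem}

We scale so that $M=1$, and assume $c>s$. Then $c\le1$, because $\varphi_i(b)>b$. In the proof, pointwise statements about derivatives, bid-to-value maps and the functions $x_i,\wt x_i$ refer to bids that are smooth for both equilibria and lie outside the null set of (C2). Define
\[
z_i=y_i-\wt y_i,\qquad Z=Y-\wt Y,\qquad\Delta=Z'=\lambda-\wt\lambda,\qquad d_i=g_i-\wt g_i=\Delta-z_i'.
\]

\subsection{A Quadratic Potential}

For $b\ge s$, put
\[
Q(b)=\frac12\Big(Z(b)^2-\sum_iz_i(b)^2\Big),\qquad D(b)=\int_b^\infty\sum_i(\wt x_i-x_i)\,d_i.
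\]
If $d_i>0$, then $\varphi_i<\wt\varphi_i$ and so $x_i\le\wt x_i$. The case $d_i<0$ is symmetric. Hence {\em every term $(\wt x_i-x_i)d_i$ is nonnegative.}

\begin{lemma}\label{lem:potential}
Let $b^*=\inf\{b\ge s:W(b)\le\wt W(b)\}$. If $b^*<\infty$, then $D(b^*)\le10\gamma L$.
\end{lemma}

\begin{proof}
We have $Q'=\sum_iz_i(Z'-z_i')=\sum_iz_id_i$, and $Q$ vanishes at infinity. With $e_i=(x_i-y_i)-(\wt x_i-\wt y_i)$, it follows that $D(b)-Q(b)=-\int_b^\infty\sum_ie_id_i$. By (C2),
\[
\Big|\sum_ie_id_i\Big|=\Big|\Delta\sum_ie_i-\sum_ie_iz_i'\Big|\le2\gamma|\Delta|+2\gamma\sum_i|z_i'|\le4\gamma(\lambda+\wt\lambda).
\]
By (C1), each of $\lambda,\wt\lambda$ has integral at most $L$ over $[s,\infty)$. Hence $|D-Q|\le8\gamma L$.

If $b^*>s$, then $Z(b^*)=0$ and $Q(b^*)\le0$. If $b^*=s$, then $-L\le Z(s)\le0$. By (C3), some $i$ has $w:=Z(s)-z_i(s)\ge-2\gamma$. Therefore
\[
2Q(s)\le Z(s)^2-z_i(s)^2=2Z(s)w-w^2\le4\gamma L.
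\]
In both cases $Q(b^*)\le2\gamma L$, which proves the lemma.
\end{proof}

\subsection{Gaps between Bid-to-Value Maps}

\begin{lemma}\label{lem:gap}
Let $I\subseteq[s,c]$ be an interval of length $\theta>0$. Suppose that $\psi\le a$ and $\wt\psi\ge a+\theta$ on $I$, for some $a$. Then
\[
\int_I\sum_i(\wt x_i-x_i)\,d_i\ge\frac{\theta^5}{2\cdot10^6}-\gamma.
\]
\end{lemma}

\begin{proof}
Note that $\theta\le1$. We repeatedly use
\begin{equation}\label{eq:elem}
\frac1p-\frac1{p+u}\ge\frac u2\qquad(0<p\le1,\ 0<u\le1).
\end{equation}
For example, it gives $\Delta\ge\theta/2$ on $I$.

The function $\Gamma=\sum_i(\varphi_i-a)_+$ is non-decreasing on $I$. It is bounded independently of $n$:
\[
\Gamma(b)\le\sum_i\frac{\varphi_i(b)-\psi(b)}{\varphi_i(b)-b}=\sum_i\Big(1-\frac{g_i}\lambda\Big)=\sum_i\frac{y_i'}\lambda=1.
\]
Cut $I$ into $N=\lceil80/\theta\rceil$ open pieces of length $\ell=\theta/N\ge\theta^2/81$. On at least half of the pieces, $\Gamma$ varies by at most $\theta/40$. Fix such a piece $J$.

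Let $K$ be the set of bidders with $\varphi_i>a+\theta/4$ throughout $J$, and let $T$ be its complement. Since $\Gamma\le1$, we have $|K|\le4/\theta$. The following hold on $J$.
\begin{itemize}
\item For $i\in K$, the map $\varphi_i$ varies by at most $\theta/40$, and $y_i'=\lambda-g_i\ge\varphi_i-\psi\ge\theta/4$.
\item For $i\in T$, we have $\varphi_i\le a+\theta/2$ and $\wt\varphi_i\ge a+\theta$. Hence $d_i\ge\theta/4$, and
\begin{equation}\label{eq:pool}
x_i(b)\le\wt x_i(b')\qquad\text{for all }b,b'\in J.
\end{equation}
\end{itemize}

\noindent{\bf Case 1: some $i\in K$ has $d_i>\Delta/4$ at a bid $b_1$ in the first two thirds of $J$.}
Put $p=\varphi_i(b_1)-b_1\ge\theta/4$ and $u=\wt\varphi_i(b_1)-\varphi_i(b_1)>0$. At $b_1$ we have $\psi-b_1\le p$ and $\wt\psi\ge\psi+\theta$, so
\[
\Delta\ge\frac1p-\frac1{p+\theta}\ge\frac\theta{5p^2},\qquad d_i=\frac1p-\frac1{p+u}\le\frac u{p^2}.
\]
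Thus $u\ge\theta/20$. It follows that $\wt\varphi_i(b)\ge\varphi_i(b')+\theta/40$ for all $b,b'\in J$ with $b\ge b_1$. For such bids, $d_i(b)\ge\theta/80$ by \eqref{eq:elem}, and $\wt x_i(b)\ge x_i(b')$ by (C2).

Take $b$ in the fifth sixth of $J$, and let $b'$ tend to the right end of $J$. Since $y_i'\ge\theta/4$, we get $\wt x_i(b)-x_i(b)\ge\theta\ell/24-2\gamma$. So the integral over $J$ is at least
\[
\frac\theta{80}\cdot\frac\ell6\cdot\Big(\frac{\theta\ell}{24}-2\gamma\Big).
\]

\noindent{\bf Case 2: every $i\in K$ has $d_i\le\Delta/4$ on the first two thirds of $J$.}
A subscript $T$ denotes a sum over $T$. We claim that one of $y_T,\wt y_T$ increases by at least $\theta\ell/12$ over the middle third of $J$. If $|K|\le1$, then $y_T'$ equals $\lambda$ or some $g_i$, so it is at least $1$. If $|K|\ge2$, then $\sum_iz_i'=\Delta$ gives
\[
\wt y_T'\ge-z_T'=\sum_{i\in K}(\Delta-d_i)-\Delta\ge\Delta/2\ge\theta/4.
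\]
This proves the claim.

Since $T$ omits only $|K|$ bidders, (C2) bounds both $|x_T-y_T|$ and $|\wt x_T-\wt y_T|$ by $(|K|+1)\gamma\le5\gamma/\theta$. For $b$ in the first third and $b'$ in the last third of $J$, inequality \eqref{eq:pool} gives
\[
\wt x_T(b)-x_T(b)\ge x_T(b')-x_T(b),\qquad\wt x_T(b')-x_T(b')\ge\wt x_T(b')-\wt x_T(b).
\]
Hence $\wt x_T-x_T\ge\theta\ell/12-10\gamma/\theta$ throughout the first third or throughout the last third. Each $i\in T$ has $\wt x_i-x_i\ge0$ and $d_i\ge\theta/4$. So the integral over $J$ is at least
\[
\frac\theta4\cdot\frac\ell3\cdot\Big(\frac{\theta\ell}{12}-\frac{10\gamma}\theta\Big).
\]

The integrand is nonnegative, so in both cases $J$ contributes at least $\frac{\theta\ell}{480}(\frac{\theta\ell}{24}-\frac{10\gamma}\theta)_+$. Summing over at least $N/2$ pieces gives a total of at least
\[
\frac{\theta^2}{960}\Big(\frac{\theta^3}{1944}-\frac{10\gamma}\theta\Big)\ge\frac{\theta^5}{2\cdot10^6}-\gamma.\qedhere
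\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix any $\theta>30(\gamma L)^{1/5}$. It suffices to bound the integral by $3\theta L+c(1-W(c))$. On $[s,b^*)$ we have $\wt W\le W$. If $b^*\ge c-\theta$, the integral is therefore at most $\theta$. Assume $b^*<c-\theta$.

For almost every $b\in(b^*,c-\theta)$, we have
\begin{equation}\label{eq:levy}
\wt\psi(b)\le\psi(b+\theta)+\theta.
\end{equation}
Otherwise Lemma~\ref{lem:gap} would apply to $I=[b,b+\theta]$ and $a=\psi(b+\theta)$. Together with Lemma~\ref{lem:potential}, it would give $\theta^5\le2.2\cdot10^7\gamma L\le30^5\gamma L$, a contradiction.

Define
\[
V(b)=W(b+\theta),\qquad\mu(b)=\lambda(b+\theta),\qquad\rho(b)=\frac1{V(b)}\int_{b^*}^bV(t)\dd t.
\]
Inequality \eqref{eq:levy} says $1/\wt\lambda\le1/\mu+2\theta$, that is, $\mu-\wt\lambda\le2\theta\mu\wt\lambda$. Since $1/V$ is convex, $\mu/V=-(1/V)'$ is non-increasing. Hence
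\[
\mu(b)\rho(b)=\int_{b^*}^b\frac{\mu(b)}{V(b)}V(t)\dd t\le\int_{b^*}^b\mu(t)\dd t\le L.
\]
Using $\rho'=1-\mu\rho$ and $\wt W'=\wt\lambda\wt W$, we obtain
\[
\wt W=(\wt W\rho)'+\wt W(\mu-\wt\lambda)\rho\le(\wt W\rho)'+2\theta L\,\wt W'.
\]
Integrate over $[b^*,c-\theta]$, and use $\wt W\le1$ on the remaining interval:
\[
\int_{b^*}^c\wt W\le\rho(c-\theta)+2\theta L+\theta\le\frac1{W(c)}\int_{b^*}^cW+3\theta L\le\int_{b^*}^cW+c(1-W(c))+3\theta L.\qedhere
\]
\end{proof}

\subsection{Bounded Setting}

For Part~1 of Lemma~\ref{lem:smooth}, apply Theorem~\ref{thm:stable} with $M=1$ and $c=\max\{s,\ob\}$. Lemma~\ref{lem:structure} permits this choice. Since $W=1$ on $[c,\infty)$,
\[
P_s(\sigma)-P_s(\wt\sigma)\le\int_s^c(\wt W-W)\le90L^{6/5}\gamma^{1/5}.
\]

\subsection{Unbounded Setting}

For Part~2 of Lemma~\ref{lem:smooth}, scale so that $A=1$. Let $c$ be the supremum of $s$ and all smooth $b>s$ with $\max_i\varphi_i(b)\le M$. Theorem~\ref{thm:stable} reduces our task to bounding
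\[
\tau:=c(1-W(c))+\int_c^\infty(1-W(b))\dd b=\int_0^\infty\big(1-W(\max\{b,c\})\big)\dd b.
\]

\noindent{\bf Bids above $c$ are rare.}
By monotonicity, some fixed bidder $i$ has $\varphi_i>M$ at all smooth bids above $c$. Then \eqref{eq:graph} gives $B_i(c)\ge F_i(M)\ge1-1/M$. Let $c'$ be the supremum of $c$ and all smooth $b>c$ with $\psi(b)\le M/2$. Again by \eqref{eq:graph}, $W(c')\ge G(M/2)\ge1-2/M$. On $(c,c')$ we have $g_i/\lambda\le\psi/\varphi_i\le\frac12$, so $\lambda\le2y_i'$. Therefore
\[
W(c)\ge B_i(c)^2\,W(c')\ge1-4/M.
\]

\noindent{\bf The winning bid has a light tail.}
By \eqref{eq:light}, the derivative of $\ln\frac W{1-W}$ is $\frac{\lambda}{1-W}\ge1$ almost everywhere on $(s,\ob)$. With (C1), this gives $1-W(b)\le e^{L+s-b}$ for $b\ge s$. Splitting the integral at $s+L+\ln M$ yields
\[
\tau\le\frac4M(s+L+\ln M)+\frac1M.
\]
This completes the proof of Lemma~\ref{lem:smooth}.\qed

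\section{Evaluating a Given Reserve}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/20$. Suppose that an algorithm, for every instance with two independent bidders and values in $[0,1]$, outputs with probability at least $2/3$ a number within $\eps$ of the revenue of some equilibrium under reserve $0$. Then it uses at least $\frac13(3/2)^{\lfloor1/(5\eps)\rfloor}$ value samples.
\end{theorem}

\begin{proof}
Let $k=\lfloor1/(5\eps)\rfloor\ge4$ and $u=\frac k{2(k-1)}\le\frac23$. In both of our instances, bidder~2 has the CDF
\[
F_2(v)=\tfrac14\quad(0\le v<\tfrac1k),\qquad F_2(v)=\tfrac1{2(1-v)}\quad(\tfrac1k\le v\le\tfrac12).
\]
In the first instance, bidder~1 has value $1$. In the second, she has value $0$ with probability $u^k$ and value $1$ otherwise.

\vspace{.05in}\noindent{\bf First instance: every equilibrium earns at least $\frac12$.}
Since $B_2\ge\frac14$, the bid $b_0$ is the lowest point of bidder~1's support. Suppose $b_0<\frac12$. By (E1) and right-continuity, $U_1(1)=(1-b_0)B_2(b_0)$.

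Every value $v_2>b_0$ has positive utility. Such a value can bid at most $b_0$ only by bidding at an atom of bidder~1 located at $b_0$, and by (E2) this has probability zero. Thus $B_2(b_0)=F_2(b_0)$, and $U_1(1)\le\frac12$.

For $b\in[\frac1k,\frac12]$, it follows that $F_2(b)\le B_2(b)\le\frac1{2(1-b)}=F_2(b)$, so $\Pr[b_2\le b<v_2]=0$. Hence the values in $(\max\{b_0,\frac1k\},\frac12]$ almost surely bid their value. This contradicts their positive utility. So $b_0\ge\frac12$.

\vspace{.05in}\noindent{\bf Second instance: every equilibrium earns at most $1-u$.}
Let value $0$ bid $0$. Let bidder~2 with value $v\ge\frac1k$ bid $\frac{kv-1}{k-1}$, and let bidder~1 with value $1$ randomize, so that
\[
B_1(b)=\Big(\frac u{1-b}\Big)^k,\qquad B_2(b)=\frac u{1-b}\qquad(0\le b\le1-u).
\]
The function $(1-b)B_2(b)$ is constant on this interval, and $(v-b)B_1(b)$ is maximized at $\frac{kv-1}{k-1}$. Bids above $1-u$ are worse. Only bidder~2 has an atom of bids strictly below her value. So this is an equilibrium, and it earns at most $1-u$.

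Here $G(0)>0$. By \eqref{eq:boundary} and \eqref{eq:graph}, any two equilibria under reserve $0$ are $(0,L)$-comparable at $0$, in both orders, for some finite $L$. By Lemma~\ref{lem:smooth}, they have the same revenue.

\vspace{.05in}
The revenues of the two instances differ by at least $u-\frac12>\frac1{2k}>2\eps$. So the algorithm distinguishes the instances with probability at least $2/3$. The laws of $m$ samples are within total variation distance $mu^k$. Hence $mu^k\ge\frac13$, and the bound follows.
\end{proof}

\section{Conclusion and Further Discussion}
\label{sec:conclusion}

For independent bounded or regular values, the number of samples needed to learn a first-price reserve does not grow with the number of bidders. Thus the population-free guarantee of \cite{JLX23} survives the loss of truthfulness, of a revenue formula and of revenue monotonicity.

Several questions remain. On $[0,1]$, the optimal exponent lies between $2$ and $11$, and we do not know whether first-price reserves are strictly harder to learn than second-price reserves. Theorem~\ref{thm:lower} gives only a lower bound for evaluation, and a matching upper bound independent of $n$ would be interesting. Our algorithm uses exact equilibria of finitely supported instances, and we have not analyzed its running time. Finally, one may ask for a population-free guarantee when the data consist of past first-price bids rather than values.

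\appendix
\section{Missing Proofs in Section~\ref{sec:prelim}}

\subsection{Proof of Fact~\ref{fact:exist}}
\label{app:exist}

Simon and Zame \cite{SZ90} prove the following. Consider finitely many players with compact metric action spaces, and a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values. Then some Borel selection of the payoffs admits a mixed Nash equilibrium.

For finitely supported values, apply this with one player for each pair $(i,v)$ with $v\ge r$. Her action space is $[r,v]$, and the correspondence consists of the payoffs from all ways of breaking ties. The argument after (E2) shows that the resulting profile satisfies (E1) and (E2).

For general $F$, round the values down to finite grids that contain $0$ and $r$ and become dense. Take an equilibrium $\sigma^k$ for the $k$-th grid, with ties going to the highest value. The laws of the participating pairs $(v_i,b_i)$ are tight and have fixed total mass, so they converge weakly along a subsequence. The limit is a profile for $F$. If $(v^k,b^k)\to(v,b)$, then
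\[
\limsup_kH_i^k(b^k)\le H_i(b),\qquad\liminf_kU_i^k(v^k)\ge U_i(v).
\]
So (E1) passes to the limit.

Suppose that (E2) fails in the limit at $b$, for bidders $i$ and $j$. Then there is $\mu>0$ such that, for every $\xi>0$ and all large $k$, the event
\[
\mathcal A_i=\{b_i\ge r,\ |b_i-b|<\xi,\ v_i>b+\mu\}
\]
has probability at least $\mu$ under $\sigma^k$, and so does the analogous event $\mathcal A_j$. Take $\xi<\mu$. On $\mathcal A_i$, comparison with the bid $b+\xi$ gives $H_i^k(b_i)\ge H_i^k(b+\xi)-2\xi/\mu$. So with probability at most $2\xi/\mu$, the event $\mathcal A_i$ holds, all bids are at most $b+\xi$, and $i$ loses. The same is true for $j$. But for large $k$, with probability at least $\mu^2W(b)/2$, both events hold and all bids are at most $b+\xi$. One of $i,j$ then loses. This is a contradiction for small $\xi$.\qed

\subsection{Proof of Lemma~\ref{lem:structure}}
\label{app:structure}

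Let $S_i$ be the part of the support of $B_i$ that lies in $(b_0,\infty)$. Every value $v>b_0$ has $U_i(v)>0$, so it almost surely bids strictly below $v$.

\vspace{.05in}\noindent{\bf Supporting lines.}
Let $a\in S_i$, and suppose that $a<\ob$ or that $a$ is an atom of $B_i$. We claim that some finite $v>a$ in the support of $F_i$ satisfies
\begin{equation}\label{eq:line}
\frac1{H_i(b)}\ge\frac{v-b}{U_i(v)}\quad\text{for all }b>b_0,\qquad\text{with equality at }b=a.
\end{equation}
For an atom, this is (E1). Otherwise take pairs $(v^k,a^k)$ satisfying (E1) with $a^k\to a$. If $v^k\to\infty$ along a subsequence, then $H_i(a^k)\ge U_i(v^k)/v^k\to1$, so $H_i(a)=1$. As $a<\ob$, bidder $i$ would then bid above $a$ with positive probability, against (E1). So $v^k$ has a finite limit point $v\ge a$. Continuity of $U_i$ and upper semicontinuity of $H_i$ give $(v-a)H_i(a)=U_i(v)>0$, which proves the claim. In particular,
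\begin{equation}\label{eq:strict}
H_i(b)<H_i(a)\qquad\text{for }b_0<b<a.
\end{equation}

\noindent{\bf No gaps.}
Suppose that $t\in(b_0,\ob)$ belongs to no $S_i$. Let $a$ be the first point of $\bigcup_iS_i$ above $t$. Either $a<\ob$, or $a=\ob$ is an atom of some bidder. So \eqref{eq:strict} holds for some $i$, and some bidder $j\ne i$ has an atom at $a$. Applying \eqref{eq:strict} to $j$ yields a second bidder with an atom at $a$. This contradicts (E2). Thus every $a\in(b_0,\ob)$ lies in some $S_i$, and by \eqref{eq:strict} it lies in at least two of these sets.

\vspace{.05in}\noindent{\bf Lipschitz continuity.}
Fix $c>c'>b_0$, and put $\mu=(c-c')W(c')>0$. For $a\in S_i\cap[c,\ob)$, the value in \eqref{eq:line} satisfies $v-a\ge U_i(v)\ge\mu$. Hence $h_i(a+\xi)-h_i(a)\le2\xi/\mu$ for $0<\xi\le\mu/2$. This holds for two different bidders, so $Y(a+\xi)-Y(a)\le4\xi/\mu$. For $a\ge\ob$ the increment is zero. Thus $Y$, and with it each $y_i$, is Lipschitz on $[c,\infty)$.

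\vspace{.05in}\noindent{\bf Convexity.}
A continuous function on an open interval that is not convex is touched from above, near some point, by a strictly concave quadratic. Suppose that this happens to $1/W$ at $a\in(b_0,\ob)$.

Let $\mathcal I=\{i:a\in S_i\}$ and $k=|\mathcal I|\ge2$. For $i\in\mathcal I$, let $\nu_i$ be the value from \eqref{eq:line}, and put $\alpha_i=1/(\nu_i-a)$. Near $a$, the product $\prod_{i\in\mathcal I}H_i$ is a constant multiple of $W^{k-1}$. So for some constant $C>0$, the function
\[
f(b)=C\prod_{i\in\mathcal I}(\nu_i-b)^{1/(k-1)}
\]
touches $1/W$ from below at $a$. Being touched from both sides, $1/W$ is differentiable at $a$, and $Y'(a)=\Lambda:=\sum_{i\in\mathcal I}\alpha_i/(k-1)$. For $b<a$, we have
\[
Y(a)-Y(b)\ge h_i(a)-h_i(b)\ge\ln\frac{\nu_i-b}{\nu_i-a},
\]
so $\Lambda\ge\alpha_i$ for each $i\in\mathcal I$. Consequently,
\[
\frac{f''(a)}{f(a)}=\Lambda^2-\frac1{k-1}\sum_{i\in\mathcal I}\alpha_i^2\ge0.
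\]
This is impossible, because a strictly concave quadratic touches $f$ from above at $a$. Thus $1/W$ is convex on $(b_0,\ob)$.

No such quadratic can touch $1/H_i$ either. At points of $S_i$ this is excluded by \eqref{eq:line}, and near any other point $1/H_i$ is a constant multiple of $1/W$. Both functions are continuous, non-increasing and constant beyond $\ob$, so they are convex on $(b_0,\infty)$. This proves Part~1.

\vspace{.05in}\noindent{\bf Bid-to-value maps.}
At a smooth bid $b$, the tangents to $1/W$ and $1/H_i$ vanish at $\psi(b)$ and $\varphi_i(b)$, respectively. For a positive, convex and non-increasing function, the zero of a supporting line moves weakly to the right with the point of contact. This gives monotonicity, and $\lambda\ge g_i$ gives $\psi\le\varphi_i$.

Let $b<\ob$ be smooth. If $b\in S_i$, then $\varphi_i(b)$ is the value in \eqref{eq:line}. If $b\notin S_i$, then $\varphi_i(b)=\psi(b)$. Since $b$ belongs to some $S_i$, all the bounds in Part~2 follow.

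For Part~3, consider a pair $(v_i,b_i)$ that obeys (E1) and has $B_i(b_i)>0$; almost every pair does. Let $b$ be smooth. If $b_i>b$, then a supporting line of $1/H_i$ at $b_i$ vanishes at $v_i$, so $v_i\ge\varphi_i(b)$.

Now suppose that $b_i<b$ and $v_i>\varphi_i(b)$. Then $U_i(v_i)>0$, so the bidder participates and $H_i(b_i)>0$. Hence $b_i\ge b_0$. The tangent inequality at $b$, extended to $b_0$ by right-continuity, gives
\[
(\varphi_i(b)-b_i)H_i(b_i)\le(\varphi_i(b)-b)H_i(b).
\]
This forces $H_i(b_i)<H_i(b)$. Therefore $(v_i-b_i)H_i(b_i)<(v_i-b)H_i(b)$, which contradicts (E1). Finally, \eqref{eq:graph} follows because $B_i$ has no atom at $b$.\qed

\end{document}
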